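# The optimal burn-in for Markov chain Monte Carlo under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolf's mean square error bound for Markov chains with an $L_2$-spectral gap requires an integrand in $L_p$ with $p>2$, and its burn-in grows like $1/(p-2)$. We show that a clipped version of the ergodic average satisfies the same bound for all $p\in[2,4]$, with a burn-in that stays bounded as $p\downarrow2$. For reversible chains we also shorten the burn-in of the ordinary average. Matching lower bounds give the exact leading constant of the optimal burn-in for every $p\in[2,\infty)$, with and without reversibility, both for the average and for arbitrary estimators based on the observed function values. At $p=2$ the average needs exponentially more steps than the optimal estimator.

## 1. Introduction and results

We want to approximate
$$S(f)=\int_D f(x)\,\pi(\mathrm dx)$$
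when the probability measure $\pi$ is accessible only through a Markov chain $(X_j)_{j\ge0}$ with stationary distribution $\pi$. Let $K$ be its transition kernel, $P$ its Markov operator, $\nu$ its initial distribution and $h=\mathrm d\nu/\mathrm d\pi$. The usual method discards a burn-in of length $n_0$ and computes
$$S_{n,n_0}(f)=\frac1n\sum_{j=0}^{n-1}f(X_{n_0+j}).$$
More generally, an *estimator of length $N$* is a Borel function $A(f)$ of $f(X_0),\dots,f(X_{N-1})$. Its error is
$$e_\nu(A,f)=\big(\mathbf E_\nu|A(f)-S(f)|^2\big)^{1/2}.$$

Norms and inner products of functions refer to $\pi$. Throughout we assume
$$\|P-S\|_{L_2\to L_2}\le\beta\qquad\text{for some }\beta\in(0,1).$$
We put $\gamma=1-\beta$ and $\ell=\log\beta^{-1}$. For $p\in[2,\infty)$ let $r=p/(p-2)\in(1,\infty]$.

Rudolf [15, Theorem 3.45(ii)] proved that for $p>2$ and $\|f\|_p\le1$,
$$e_\nu(S_{n,n_0},f)^2\le\frac{2}{n\gamma}+\frac{2}{n^2\gamma^2}\tag{1}$$
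provided that
$$n_0\ge\frac1\ell\begin{cases}\frac{p}{2(p-2)}\log\big(\frac{32p}{p-2}\|h-1\|_r\big),&2<p<4,\\[2pt] \log\big(64\|h-1\|_2\big),&p\ge4.\end{cases}\tag{2}$$
Adding a constant to $f$ does not change the error, so (1) holds on the class
$$F_p=\{f+c:\ \|f\|_p\le1,\ c\in\mathbb R\}.$$
In particular, $F_2$ consists of the functions with variance at most one.

We ask whether the pole at $p=2$ can be removed, and what the shortest possible burn-in is. To state the answers, let
$$\sigma=|1-4/p|=|1-2/r|,\qquad \theta=\operatorname{arcosh}(1/\beta).$$
All results are stated for two cases at once.

- In the *general case* there is no further assumption, and $\kappa=\sigma$, $C=2$.
- In the *reversible case* $K$ is reversible with respect to $\pi$, and
$$\kappa=\frac{\log\cosh(\sigma\theta)}{\log\cosh\theta},\qquad C=\begin{cases}2,&p\in\{2,4\},\\ 44\,\sigma^{-2}\beta^{-1/2},&\text{otherwise.}\end{cases}$$

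In the reversible case $\sigma^2\le\kappa<\sigma$ for $p\notin\{2,4\}$, and $\kappa\to\sigma^2$ as $\beta\to1$. Our main result is the following.

**Theorem 1.** *Let $p\in[2,4]$, $\|h\|_r\le M$, $n\in\mathbb N$ and*
$$n_*=\frac{(1+\kappa)\log M+\log(2C)}{\ell}+\frac{30}{\gamma}.$$

*(i) If $n_0\ge n_*+37\gamma^{-1}\log(1+n\gamma)$, there is an estimator $A$ of length $n+n_0$ with*
$$\sup_{f\in F_p}e_\nu(A,f)^2\le\frac{2}{n\gamma}+\frac{2}{n^2\gamma^2}.$$

*(ii) If $n_0\ge n_*$, there is an estimator $A$ of length $n+n_0$ with*
$$e_\nu(A,f)^2\le\frac{62}{n\gamma}\,\inf_{c\in\mathbb R}\|f-c\|_p^2\qquad\text{for all }f\in L_p.$$

*Both estimators are explicit and depend only on $n,n_0,p,\beta,M$.*

Thus $p=2$ is included, and the factor $p/(2(p-2))$ in (2) becomes $1+\kappa\le4/p\le2$. The estimator in (ii) needs no information on the size of $f$.

For the unmodified average we obtain the following.

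**Theorem 2.** *Let $p\in(2,\infty)$ and $h\in L_r$. Then (1) holds for all $f\in F_p$ and $n\in\mathbb N$ as soon as*
$$n_0\ge\frac{1}{(1-\kappa)\ell}\,\log\Big(\frac{2pC}{1-\sigma}\,\|h-1\|_r\Big).$$

In the general case with $p\le4$, this is (2) up to the constant in the logarithm. For $p>4$ it no longer requires $h\in L_2$, and the leading term is no larger, since $\frac p4\log\|h\|_r\le\log\|h\|_2$. In the reversible case the leading constant is strictly smaller for every $p\ne4$.

The leading constants in both theorems are optimal. Let $e(A)$ be the supremum of $e_\nu(A,f)$ over all chains of the case considered, all $\nu$ with $\|h\|_r\le M$, and all $f\in F_p$. Put $c^*=1+\kappa$ for $p\le4$ and $c^*=1/(1-\kappa)$ for $p\ge4$.

**Theorem 3.** *Let $p\in[2,\infty)$ and $M>1$.*

*(i) For all $n\ge1$ and $n_0\ge0$,*
$$e(S_{n,n_0})^2\ge\frac{M-1}{n^2}\sum_{j=n_0}^{n_0+n-1}\beta^{(1-\kappa)j}.$$

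*(ii) Every estimator $A$ of length $N\ge2$, which may depend on $p,\beta,M$, satisfies*
$$e(A)^2\ge\frac{\beta\gamma\,(M-1)}{16N^5}\,\beta^{N/c^*}.$$

**Corollary 4.** *Fix $p$, $\beta$ and $\varepsilon>0$. As $M\to\infty$, the least length for which $e(A)\le\varepsilon$ can be achieved is*
$$c\,\frac{\log M}{\log\beta^{-1}}+O(\log\log M),$$
*where $c$ is given by the following table.*

| | $p=2$ | $2<p\le4$ | $4\le p<\infty$ |
|---|---|---|---|
| averages $S_{n,n_0}$ | see below | $1/(1-\kappa)$ | $1/(1-\kappa)$ |
| all estimators | $2$ | $1+\kappa$ | $1/(1-\kappa)$ |

*For $p=2$ an average needs $n\ge(M-1)/\varepsilon^2$, whatever the burn-in.*

For $p=2.1$, the value used in the numerical experiments of [15], the constant in (2) is $10.5$, while the optimal constant is about $1.90$. For reversible chains with $\beta$ close to $1$, it is about $5.51$ for the average and $1.82$ for the best estimator.

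Section 2 contains the convergence estimates, Section 3 the error bounds, and Section 4 the choice of the burn-in. The lower bounds come from the examples of Section 5. Earlier work is discussed in Section 6.

## 2. Markov chains

Put $b=\lceil1/\ell\rceil$ and $\rho=\beta^{1-\kappa}$. We use the elementary inequalities
$$\gamma\le\ell,\qquad \frac1{2\gamma}\le b\le\frac2\gamma,\qquad \beta^b\le e^{-1}\le\beta^{b-1},\qquad 1-\beta^a\ge a\gamma\quad(0\le a\le1).$$

In the reversible case $\rho=\cosh(\sigma\theta)/\cosh\theta$. We have $\log\cosh(\sigma\theta)=\int_0^\theta\sigma\tanh(\sigma x)\,\mathrm dx$ and $\sigma\tanh x\le\tanh(\sigma x)\le\tanh x$. Hence $\sigma^2\le\kappa\le\sigma$, and the second inequality is strict for $0<\sigma<1$.

The law of $X_j$ has the density $h_j=(P^*)^jh$. By the Markov property, if $\Psi\ge0$ is a function of $X_j,X_{j+1},\dots$, then
$$\mathbf E_\nu\Psi=\mathbf E_\pi[h_j(X_j)\Psi].\tag{3}$$

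We begin with standard facts on the stationary chain.

**Lemma 2.1.** *(a) If $U$ is a function of $X_0,\dots,X_i$ and $V$ is a function of $X_{i+l},X_{i+l+1},\dots$, both square integrable, then*
$$\mathbf E_\pi[UV]\le\mathbf E_\pi U\,\mathbf E_\pi V+\beta^l\,(\mathbf E_\pi U^2\,\mathbf E_\pi V^2)^{1/2}.$$
*In particular, $e_\pi(S_{n,0},f)^2\le2/(n\gamma)$ for $f\in F_2$.*

*(b) For every measurable set $B$ and $k\in\mathbb N$,*
$$\Pr\nolimits_\pi(X_0,X_b,\dots,X_{(k-1)b}\in B)\le\pi(B)\big(1-0.6\,\pi(B^c)\big)^{k-1}.$$

*Proof.* (a) We have $\mathbf E_\pi[UV]=\langle u,P^lv\rangle$, where $u(X_i)=\mathbf E_\pi[U\mid X_i]$ and $v(X_{i+l})=\mathbf E_\pi[V\mid X_{i+l}]$. Now use $\|P^l-S\|_{L_2\to L_2}\le\beta^l$. Summing covariances gives the second claim.

(b) By the Cauchy–Schwarz inequality,
$$\langle P^bu,v\rangle\le S(u)S(v)+e^{-1}\|u-S(u)\|_2\|v-S(v)\|_2\le(1-e^{-1})|S(u)S(v)|+e^{-1}\|u\|_2\|v\|_2.$$
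If $u$ and $v$ vanish outside $B$, then $|S(u)S(v)|\le\pi(B)\|u\|_2\|v\|_2$. So $\mathbf 1_BP^b\mathbf 1_B$ has norm at most $1-0.6\,\pi(B^c)$. The probability in question is $\langle\mathbf 1_B,(\mathbf 1_BP^b\mathbf 1_B)^{k-1}\mathbf 1_B\rangle$. ∎

The operator $P^j-S$ has norm at most $2$ on $L_1$ and on $L_\infty$. The Riesz–Thorin theorem, applied to the complexified spaces, therefore gives
$$\|P^j-S\|_{L_s\to L_s}\le2^{|1-2/s|}\beta^{(1-|1-2/s|)j},\qquad s\in[1,\infty],\ j\ge0,\tag{4}$$
and the same holds for $P^*$; compare [15, Proposition 3.17]. For reversible chains we improve the rate in two steps.

**Lemma 2.2.** *In the reversible case with $2<r<\infty$, every non-negative $w\in L_1$ satisfies*
$$\langle Pw^{1/r},w^{1-1/r}\rangle\le\rho\Big(S(w)+\frac\gamma\beta\,S(\sqrt w)^2\Big).$$

*Proof.* As a function of $\cosh x$, the quantity $\cosh(\sigma x)$ has derivative $\sigma\sinh(\sigma x)/\sinh x$. This decreases in $x>0$, because $x\coth x$ increases. So the function is concave and lies below its tangent at $x=\theta$:
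$$\cosh(\sigma x)\le a_1\cosh x+a_0,\qquad a_1=\frac{\sigma\sinh(\sigma\theta)}{\sinh\theta}\in(0,1),\qquad a_1+a_0\beta=\rho.$$
Taking $x=0$ shows $a_0>0$, and clearly $a_0\le\rho/\beta$.

Substitute $e^{2x}=u/v$ and multiply by $\sqrt{uv}$. For all $u,v\ge0$ this gives
$$\tfrac12\big(u^{1/r}v^{1-1/r}+u^{1-1/r}v^{1/r}\big)\le\tfrac{a_1}2(u+v)+a_0\sqrt{uv}.$$
Put $u=w(x)$, $v=w(y)$ and integrate against the symmetric measure $\pi(\mathrm dx)K(x,\mathrm dy)$. The claim follows from
$$\langle P\sqrt w,\sqrt w\rangle\le\beta S(w)+\gamma S(\sqrt w)^2.\qquad∎$$

We also need Rota's maximal inequality [14]: for reversible $P$ and $1<s<\infty$,
$$\big\|\sup_{i\ge0}|P^{2i}u|\big\|_s\le\frac s{s-1}\|u\|_s.\tag{5}$$

**Proposition 2.3.** *In both cases, for all $p\in[2,\infty)$ and $n\ge0$,*
$$\|(P^*)^n-S\|_{L_r\to L_r}\le C\rho^n.$$

*Proof.* By (4), only the reversible case with $r\notin\{2,\infty\}$ and $n\ge1$ remains. Conjugate exponents have the same $\sigma$, so by duality we may assume $2<r<\infty$.

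Let $\|f\|_r\le1$ and put
$$g_k=(P^k-S)f,\qquad u_k=\rho^{-k}|g_k|,\qquad w=\sum_{k=0}^{n-1}u_k^r+(u_n/2)^r.$$
Then $Pu_{k-1}\ge\rho u_k$. Hölder's inequality for sums gives
$$\sum_{k=1}^{n-1}u_{k-1}(y)u_k(x)^{r-1}+u_{n-1}(y)\big(u_n(x)/2\big)^{r-1}\le w(y)^{1/r}w(x)^{1-1/r}.$$
Integrate against $\pi(\mathrm dx)K(x,\mathrm dy)$, apply Lemma 2.2 and divide by $\rho$:
$$\sum_{k=1}^{n-1}\|u_k\|_r^r+2^{1-r}\|u_n\|_r^r\le\sum_{k=0}^{n-1}\|u_k\|_r^r+2^{-r}\|u_n\|_r^r+\frac\gamma\beta S(\sqrt w)^2.$$
The intermediate terms cancel. Since $\|u_0\|_r\le2$, we get
$$\|u_n\|_r\le4+2\Big(\frac\gamma\beta\,S(\sqrt w)^2\Big)^{1/r}.\tag{6}$$

It remains to bound $S(\sqrt w)$ independently of $n$. Let $s=\max\{2,r/2\}$ and $G_j=\sup_{k\ge j}|g_k|$. Applying (5) to $g_j$ and $Pg_j$, and then (4), we find
$$\|G_j\|_{r/2}\le\|G_j\|_s\le\frac{2^{1/s}s}{s-1}\,2^{1-2/s}\beta^{2j/s}\le3\beta^{2j/s}.$$
Since $\kappa\ge\sigma^2$, we have $\beta^{2/s}/\rho\le\beta^\chi$ with $\chi=2/s-1+\sigma^2$. Explicitly, $\chi=\sigma^2$ for $r\le4$ and $\chi=4/r^2$ for $r\ge4$.

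Split the sum defining $w$ into blocks of length $b$. Using $\rho^{-(b-1)}\le e$ and the subadditivity of the square root, we obtain
$$S(\sqrt w)\le\sqrt b\sum_{j\ge0}\big(e\rho^{-jb}\|G_{jb}\|_{r/2}\big)^{r/2}\le\sqrt b\,(3e)^{r/2}\sum_{j\ge0}e^{-j\chi r/2}\le\sqrt b\,(3e)^{r/2}\Big(1+\frac2{\chi r}\Big).$$
The number $(1+2/(\chi r))^{2/r}$ is at most $\sqrt3$ for $r\ge4$. For $r\le4$ we have $\sigma\le1/2$, and it is at most $1+\sigma^{-2}$. In both ranges it is at most $\sqrt3\,\sigma^{-2}$. With $\gamma b\le2$, inequality (6) yields
$$\|u_n\|_r\le4+6\sqrt6\,e\,\sigma^{-2}\beta^{-1/2}\le C.\qquad∎$$

## 3. Error bounds

### The average

**Proposition 3.1.** *For $p\in(2,\infty)$, $h\in L_r$ and $f\in F_p$,*
$$\big|e_\nu(S_{n,n_0},f)^2-e_\pi(S_{n,0},f)^2\big|\le\frac{4pC}{1-\sigma}\cdot\frac{\rho^{n_0}\|h-1\|_r}{n^2\gamma^2}.$$

*Proof.* We may assume $\|f\|_p\le1$. Put $g=f-S(f)$. Expanding the square as in [15, Proposition 3.29], the difference equals
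$$\frac1{n^2}\sum_{j=0}^{n-1}\Big\langle h_{n_0+j}-1,\ g^2+2\sum_{k=1}^{n-1-j}g\,P^kg\Big\rangle.$$
By (4), $\|P^kg\|_p\le2\beta^{2k/p}$ for $k\ge0$. So the second entry has $L_{p/2}$-norm at most $8/(1-\beta^{2/p})\le4p/\gamma$. By Proposition 2.3, the first entry has $L_r$-norm at most $C\rho^{n_0+j}\|h-1\|_r$. The exponents $r$ and $p/2$ are conjugate, and $1-\rho\ge(1-\sigma)\gamma$. ∎

### The clipped average

For $p$ near $2$, rare large values of $f$ can remain much more likely than under $\pi$ for a long time. However, the correlation between large values at two distant times decays at the rate $\beta$, whatever $p$ is. We therefore accept a large value of the average only if distant parts of the trajectory confirm it.

Let $p\in[2,4]$ and $\|h\|_r\le M$. Choose $k\in\mathbb N$, $\varepsilon\in(0,1]$ and $\delta\in\{0,1\}$, and put
$$R=\frac{5k}\varepsilon,\qquad t_1=\Big\lceil\frac{\log(MR^3)}\ell\Big\rceil,\qquad t_2=\Big\lceil\frac{\log(2CM^\kappa R^2)}\ell\Big\rceil.$$
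Define two sets of times, at distance $t_2$ from each other, by
$$I_1=\{t_1,\,t_1+b,\,\dots,\,t_1+(k-1)b\},\qquad I_2=I_1+(k-1)b+t_2.$$
For $i=1,2$ let $A_i$ be the point of the interval
$$J_i=\Big[\min_{j\in I_i}f(X_j)-\delta,\ \max_{j\in I_i}f(X_j)+\delta\Big]$$
that is nearest to $S_{n,n_0}(f)$. The *clipped average* is
$$A(f)=\operatorname{median}\{f(X_0),A_1,A_2\}.$$
It equals $S_{n,n_0}(f)$ whenever that number lies in $J_1\cap J_2$. It satisfies $A(f+c)=A(f)+c$, and for $\delta=0$ also $A(af)=aA(f)$.

**Lemma 3.2.** *Let $f\in F_2$ and $d_i=\operatorname{dist}(S(f),J_i)$. Then $\mathbf E_\pi(d_1^2+d_2^2)\le\Delta$, where $\Delta=7/k$ if $\delta=0$ and $\Delta=2e^{-(k-1)/3}$ if $\delta=1$.*

*Proof.* Let $g=f-S(f)$, and let $d$ be the value of $d_i$ for $\delta=0$. If $d^2>y$, then the points $X_j$, $j\in I_i$, all lie in $\{g>\sqrt y\}$ or all lie in $\{g<-\sqrt y\}$. By Cantelli's inequality each of these sets has measure at most $1/(1+y)$. Lemma 2.1(b) gives
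$$\Pr\nolimits_\pi(d^2>y)\le\pi(g^2>y)\,\varphi(y),\qquad\varphi(y)=(1-0.3\min\{y,1\})^{k-1}.$$
The function $y\mapsto\pi(g^2>y)$ is bounded by $1$ and has integral at most $1$, while $\varphi$ is non-increasing. Hence
$$\mathbf E_\pi d^2\le\int_0^1\varphi(y)\,\mathrm dy\le\frac1{0.3k}.$$
For $\delta=1$ we have $d_i^2\le(d^2-1)_+$, whose mean is at most $\varphi(1)\le e^{-(k-1)/3}$. ∎

**Proposition 3.3.** *If $n_0\ge t_1$, then for all $f\in F_p$,*
$$e_\nu(A,f)^2\le e_\pi(S_{n,0},f)^2+\Delta+\varepsilon^2.$$

*Proof.* We may assume $\|f\|_p\le1$. Put $\mu=S(f)$, so that $|\mu|\le1$.

*Step 1: a pointwise bound.* If $A_i$ does not lie between $S_{n,n_0}(f)$ and $\mu$, then it is the point of $J_i$ nearest to $\mu$. Moreover, $A(f)$ lies between $A_1$ and $A_2$. Thus
$$|A(f)-\mu|\le\Phi:=\max\{|S_{n,n_0}(f)-\mu|,\,d_1,\,d_2\}.$$
Put $I_0=\{0\}$, $Y_i=\max_{j\in I_i}|f(X_j)|$ and $Z=\operatorname{median}\{Y_0,Y_1,Y_2\}$. The modulus of a median is at most the median of the moduli, so $|A(f)-\mu|\le Z+2$. With $T=(MR^2)^{1/p}\ge2$ we conclude that
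$$|A(f)-\mu|^2\le\Psi+4Z^2\mathbf 1_{\{Z>T\}},\qquad\Psi=\min\{\Phi,2T\}^2.\tag{7}$$

*Step 2: the bounded part.* The variable $\Psi$ depends only on the $X_j$ with $j\ge t_1$. By (3),
$$\mathbf E_\nu\Psi\le\mathbf E_\pi\Phi^2+\|h_{t_1}-1\|_2\,(\mathbf E_\pi\Psi^2)^{1/2}.$$
Each of the three entries of $\Phi$ has $p$-th moment at most $\|f-\mu\|_p^p\le2^p$ under $\Pr_\pi$. Therefore
$$\mathbf E_\pi\Psi^2\le(2T)^{4-p}\,\mathbf E_\pi\Phi^p\le48\,T^{4-p}.$$
Interpolation between $\|h\|_1=1$ and $\|h\|_r\le M$ gives
$$\|h_{t_1}-1\|_2\le\beta^{t_1}\|h\|_2\le\beta^{t_1}M^{p/4}.$$
Also $T^{2-p/2}\le M^{2/p-1/2}R$, and $p/4+2/p-1/2\le1$ on $[2,4]$. Since $M\beta^{t_1}\le R^{-3}$, Lemma 3.2 yields
$$\mathbf E_\nu\Psi\le e_\pi(S_{n,0},f)^2+\Delta+7R^{-2}.\tag{8}$$

*Step 3: the tail.* At least two of the $Y_i$ are not smaller than $Z$. Hence
$$Z^2\mathbf 1_{\{Z>T\}}\le\sum_{0\le i<j\le2}Y_i^{2-p/2}\mathbf 1_{\{Y_i>T\}}\;Y_j^{p/2}\mathbf 1_{\{Y_j>T\}}.$$
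Fix $i<j$, and let $\tau=\min I_i$ and $l=\min I_j-\max I_i$. By (3), the $\nu$-expectation of the corresponding term is $\mathbf E_\pi[UV]$, where
$$U=h_\tau(X_\tau)\,Y_i^{2-p/2}\mathbf 1_{\{Y_i>T\}},\qquad V=Y_j^{p/2}\mathbf 1_{\{Y_j>T\}}.$$
Under $\Pr_\pi$, each of $Y_0,Y_1,Y_2$ has $p$-th moment at most $k$. Hölder's inequality with $\frac12=\frac1r+(\frac2p-\frac12)$ gives
$$(\mathbf E_\pi U^2)^{1/2}\le\|h_\tau\|_r\,k^{1/2},\qquad(\mathbf E_\pi V^2)^{1/2}\le k^{1/2}.$$
Each of $U$ and $V$ vanishes outside an event of probability at most $kT^{-p}$. The Cauchy–Schwarz inequality and Lemma 2.1(a) therefore give
$$\mathbf E_\pi[UV]\le k\,\|h_\tau\|_r\,(\beta^l+kT^{-p}).$$

In all three terms $\|h_\tau\|_r\,T^{-p}\le MT^{-p}=R^{-2}$. If $i=0$, then $l\ge t_1$, so $\|h_0\|_r\,\beta^l\le R^{-3}$. If $i=1$, then $l=t_2$, and Proposition 2.3 with $\beta^{t_1}\le1/M$ gives
$$\|h_{t_1}\|_r\le1+C\rho^{t_1}M\le2CM^\kappa.$$
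In that case $\|h_{t_1}\|_r\,\beta^l\le R^{-2}$. Altogether,
$$4\,\mathbf E_\nu\big[Z^2\mathbf 1_{\{Z>T\}}\big]\le(8k/R+4k+12k^2)R^{-2}.\tag{9}$$
Finally $7+8k/R+4k+12k^2\le25k^2=\varepsilon^2R^2$, so (7), (8) and (9) prove the claim. ∎

## 4. Burn-in

Theorem 2 follows at once from Proposition 3.1 and Lemma 2.1(a). For Theorem 1 it remains to choose $k$, $\varepsilon$ and $\delta$. The definitions give
$$t_1+t_2\le n_*+\frac{5\log R-28}{\gamma},\qquad\max I_2=t_1+t_2+2(k-1)b.\tag{10}$$

*Proof of Theorem 1.* (i) Put $x=\log(1+n\gamma)$ and choose
$$\delta=1,\qquad\varepsilon=e^{-x},\qquad k=1+\lceil3\log2+6x\rceil.$$
Then $\Delta\le\varepsilon^2\le(n\gamma)^{-2}$. Moreover $k\le4.1+6x\le4.1e^{1.5x}$, so $\log R\le3.03+2.5x$. By (10) and $b\le2/\gamma$,
$$\max I_2\le n_*+\frac{5\log R-28+4(k-1)}{\gamma}\le n_*+\frac{37x}\gamma\le n_0.$$
Hence the clipped average has length $n+n_0$. Proposition 3.3 and Lemma 2.1(a) give the bound.

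(ii) We clip $S_{n',n_0'}$, where $n'=\lceil n/2\rceil$ and $n_0'=n_0+n-n'$. Put $x=n'\gamma$ and choose
$$\delta=0,\qquad\varepsilon=(1+x)^{-1/2},\qquad k=\lceil n'/(2b)\rceil.$$
Then $x/4\le k\le1+x$, and so
$$5\log R\le8.1+7.5\log(1+x)\le17+x.$$
By (10), $t_1+t_2\le n_*+n'-11/\gamma\le n_0'$. Since $2(k-1)b\le n'-1$, the estimator has length $n'+n_0'=n+n_0$. For $f\in F_p$, Proposition 3.3 gives
$$e_\nu(A,f)^2\le\frac{2+28+1}{x}\le\frac{62}{n\gamma}.$$
The claim for all $f\in L_p$ follows from $A(af+c)=aA(f)+c$. ∎

## 5. Examples and lower bounds

All our examples are finite chains. We prescribe their behaviour on a set of small measure and complete them by a perturbation of rank one.

Let $E$ be a finite set with positive weights $m$. A non-negative matrix $Q$ on $E$ is called *admissible* if
$$Q1\le1,\qquad mQ\le m,\qquad\|Q\|_{\ell_2(m)\to\ell_2(m)}\le\beta.$$
In the reversible case we also require that $Q$ is self-adjoint on $\ell_2(m)$.

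**Lemma 5.1.** *Let $Q$ be admissible and $0<\eta<1/m(E)$. Let $\pi$ be the probability measure on $E\cup\{*\}$ that equals $\eta m$ on $E$. Then there is a transition matrix $P$ with stationary distribution $\pi$ such that $P\ge Q$ on $E\times E$ and $\|P-S\|_{L_2\to L_2}\le\beta$. In the reversible case $P$ is reversible.*

*Proof.* Extend $Q$ by zero. The functions $u=1-Q1$ and $v=1-Q^*1$ are non-negative, and $S(u)=S(v)\ge\pi(*)>0$. Put
$$Pf=Qf+\frac{\langle v,f\rangle}{S(u)}\,u.$$
Then $P1=P^*1=1$, and $P$ is self-adjoint if $Q$ is.

Suppose that $S(f)=0$ and $\|Pf\|_2>\beta\|f\|_2$. Since $Pf\perp1$, every non-zero $\phi$ in the span of $1$ and $f$ satisfies $\|P\phi\|_2>\beta\|\phi\|_2$. One such $\phi$ is orthogonal to $v$. For it $P\phi=Q\phi$, which is a contradiction. ∎

### Random walks with geometric weights

On a finite interval $E\subset\mathbb Z$ let $m(x)=q^x$ and $Q(x,x\pm1)=a_\pm$, omitting steps that leave $E$. Put $\psi(z)=a_+q^{-z}+a_-q^z$. We use the following parameters.

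| case | $q$ | $a_+$ | $a_-$ | $\psi(z)$ |
|---|---|---|---|---|
| reversible | $e^{-2\theta}$ | $\beta e^{-\theta}/2$ | $\beta e^{\theta}/2$ | $\beta\cosh((2z-1)\theta)$ |
| general, $p<4$ | $\beta^2$ | $\beta^2$ | $0$ | $\beta^{2-2z}$ |
| general, $p\ge4$ | $\beta^2$ | $0$ | $1$ | $\beta^{2z}$ |

We have $Q1\le\psi(0)\le1$ and $mQ\le\psi(1)m\le m$. Conjugation by $\sqrt m$ shows $\|Q\|\le\psi(1/2)=\beta$. In the first row $a_+=qa_-$, so $Q$ is self-adjoint. Thus $Q$ is admissible. In each row $\psi(2/p)=\rho$.

*Proof of Theorem 3(i).* Take $E=\{1,\dots,L\}$ and the chain of Lemma 5.1. On $E$ define
$$f(x)=(L\pi(x))^{-1/p},\qquad\phi(x)=(L\pi(x))^{-1/r},$$
and let both functions vanish at $*$. Then $\|f\|_p=\|\phi\|_r=1$, while $S(f)$ and $S(\phi)$ tend to $0$ as $\eta\to0$. For small $\eta$,
$$h=(M-1)\phi+1-(M-1)S(\phi)$$
is a probability density with $h\ge(M-1)\phi$ and $\|h\|_r\le M$.

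For $j<x\le L-j$ we have $Q^j(f^2)(x)=\rho^jf(x)^2$. Also $\pi(x)\phi(x)f(x)^2=1/L$. Hence
$$\mathbf E_\nu f(X_j)^2\ge(M-1)\rho^j(1-2j/L).$$
Since $f\ge0$, the triangle inequality gives
$$e_\nu(S_{n,n_0},f)\ge\frac1n\Big(\sum_{j=n_0}^{n_0+n-1}\mathbf E_\nu f(X_j)^2\Big)^{1/2}-S(f).$$
Let $\eta\to0$ and then $L\to\infty$. ∎

### Chains that produce the same observations

Fix $N\ge2$. For an admissible $Q$, a state $o\in E$, a set $B\subset E$ and $0\le t<N$, consider the paths $o=x_0,\dots,x_{N-1}$ in $E$ with $x_j\in B$ exactly for $j\ge t$. Let $\omega$ be the sum of their weights $\prod_jQ(x_j,x_{j+1})$, and put
$$\Gamma=\omega\,\big(m(o)/m(B)\big)^{2/p}.$$

**Lemma 5.2.** *One can choose $E,m,Q,o,B$ such that*

*(a) $\Gamma\ge\rho^N/(4N^5)$, if $p\ge4$ and $t=0$;*

*(b) $\Gamma\ge\rho^t\beta^{N-t}/(4N^5)$, if $p<4$ and $1\le t<N$.*

*Proof. General case.* Let $E=\{0,\dots,N-1\}$, $o=0$ and $B=\{t,\dots,N-1\}$. The only non-zero entries of $Q$ are
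$$Q(j,j+1)=\beta\sqrt{m(j+1)/m(j)}.$$
This matrix is admissible whenever all ratios $m(j+1)/m(j)$ lie in $[\beta^2,\beta^{-2}]$.

For (a) take $m(j)=\beta^{-2j}$. Then $\omega=1$ and $m(B)\le N\beta^{-2N}$, so $\Gamma\ge\beta^{4N/p}/N=\rho^N/N$.

For (b) take $m(j)=\beta^{2\min\{j,t\}}$. Then $\omega=\beta^{2t}\beta^{N-1-t}$ and $m(B)\le N\beta^{2t}$, so $\Gamma\ge\rho^t\beta^{N-t}/N$.

*Reversible case.* Take the first row of the table on $E=\{-N,\dots,N\}$, with $o=0$. Up to time $N$, the matrix $Q$ describes the random walk $(\xi_j)$ with step probabilities $a_\pm$. For $1\le s\le N$ and $y\in\{-s,-s+2,\dots,s\}$ put
$$c_y=\Pr(\xi_s=y)\,q^{-2y/p}=\Big(\frac\beta2\Big)^s\binom{s}{(s+y)/2}e^{(4/p-1)\theta y}.$$
These $s+1$ numbers add up to $\psi(2/p)^s=\rho^s$. Their maximum is attained at some $y\le0$ in case (a), and at some $y\ge0$ in case (b). If it is attained at $0$, moving to $-2$ in case (a), or to $2$ in case (b), loses at most a factor $2$. So there is a $y\ne0$ of the stated sign with $c_y\ge\rho^s/(4N)$.

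By the ballot theorem [4, Chapter III], a fraction $|y|/s$ of the paths from $0$ to $y$ of length $s$ first reach $y$ at time $s$. All paths with this length and endpoint are equally likely. Thus
$$\Pr(\xi\text{ first reaches }y\text{ at time }s)\;q^{-2y/p}\ge\frac{\rho^s}{4N^2}.\tag{11}$$
Let $B=\{y,\dots,N\}$.

For (a) take $s=N$. Then $m(B)\le3Nq^y$, and (11) gives $\Gamma\ge\rho^N/(12N^3)\ge\rho^N/(4N^5)$.

For (b) take $s=t$, and note that $m(B)\le Nq^y$. Let $2l$ be the even number in $\{N-1-t,\,N-t\}$. Started at $y$, the walk stays in $B$ for $2l$ steps and returns to $y$ with probability
$$\frac1{l+1}\binom{2l}{l}\Big(\frac\beta2\Big)^{2l}\ge\frac{\beta^{2l}}{(l+1)(2l+1)}\ge\frac{\beta^{N-t}}{N^2}.$$
Together with (11) this proves (b). ∎

*Proof of Theorem 3(ii).* Put $t=0$ if $p\ge4$ and $t=\lfloor N/(1+\kappa)\rfloor$ if $p<4$. In the second case $1\le t<N$.

Let $z>0$ be small and $H=z^{-1/p}$. Complete the matrix of Lemma 5.2 by Lemma 5.1, with $\eta$ chosen so that $\pi(B)=z$. Let
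$$\nu=\lambda\delta_o+(1-\lambda)\pi,\qquad\lambda=(M-1)\pi(o)^{2/p}.\tag{12}$$
Then $\|h\|_r\le\lambda\pi(o)^{-2/p}+1=M$. The function $f=H\mathbf 1_B$ lies in $F_p$ and has $S(f)=Hz$.

Let $v\in\mathbb R^N$ consist of $t$ zeros followed by $N-t$ entries equal to $H$. It is observed with probability at least $\lambda\omega=(M-1)\Gamma/H^2$. Write $\alpha H$ for the output of $A$ on $v$. Then
$$e(A)^2\ge(M-1)\,\Gamma\,(\alpha-z)^2.\tag{13}$$
We now give a second instance that produces $v$ but has mean close to $H$.

Let $p\ge4$. The constant function $H$ always produces $v$, so $e(A)^2\ge H^2(1-\alpha)^2$. Also $H^2\ge(M-1)\Gamma$, because $\lambda\omega\le1$. With (13) this gives
$$e(A)^2\ge\tfrac14(M-1)\,\Gamma\,(1-z)^2.$$
Let $z\to0$, and use Lemma 5.2(a) and $\rho^N=\beta^{N/c^*}$.

Let $p<4$. Consider the reversible chain $P=\beta I+\gamma S$ on $\{o,*\}$ with $\pi(o)=z$, started as in (12). The function $f=H-H\mathbf 1_{\{o\}}$ lies in $F_p$ and has mean $H(1-z)$. It produces $v$ with probability at least $(M-1)H^{-2}\beta^{t}\gamma(1-z)^N$. One of $|\alpha-z|$ and $|\alpha-(1-z)|$ is at least $(1-2z)/2$. Combining this with (13) and letting $z\to0$, we get
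$$e(A)^2\ge\frac{M-1}{4}\min\Big\{\gamma\beta^t,\ \frac{\beta^{N-\kappa t}}{4N^5}\Big\}.$$
The choice of $t$ gives $t\le N/c^*$ and $N-\kappa t\le N/c^*+1$, which completes the proof. ∎

*Proof of Corollary 4.* Apply Theorems 1 and 2 with a fixed $n$ depending on $\varepsilon$ and $\beta$, and use $\|h-1\|_r\le M+1$. This gives the upper bounds, with remainder $O(1)$. In particular, the least length $N$ is $O(\log M)$ in each case with a finite table entry. Taking logarithms in Theorem 3 then gives $N\ge c\,\ell^{-1}\log M-O(\log\log M)$. For $p=2$ we have $\kappa=1$, and Theorem 3(i) reads $e(S_{n,n_0})^2\ge(M-1)/n$. ∎

**Remark 5.3.** The range $p\ge2$ cannot be extended. For $p<2$ take the two-state chain above with $\nu=\pi$, and compare $H\mathbf 1_{\{o\}}$ with the constant $H$. Every estimator of length $N$ has squared error at least $\frac14\beta^Nz^{1-2/p}(1-z)^2$ on one of them. This is unbounded as $z\to0$.

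## 6. Notes and remarks

**Error bounds.** The closest earlier work is Rudolf's [15], whose argument Proposition 3.1 follows. There the case $p=2$ requires reversibility and $L_1$-exponential convergence, and the burn-in is justified by minimizing the upper bound. Rudolf and Schweizer [16] point out the lack of a mean square error bound for $L_2$-functions under a spectral gap.

Hofstadler [6, Corollary 3.3] proved such a bound, namely $8\tau^2\|h\|_\infty\|f\|_2^2/n$. He assumes only that $(I-P)^{-1}$ has norm at most $\tau$ on the mean-zero functions. Chatterjee [3] obtained $4\tau\|f\|_2^2/n$ for stationary finite chains. Their hypothesis is weaker than ours, but the change of measure from $\pi$ to $\nu$ gives a cost linear in $\|h\|_\infty$. Theorem 3(i) shows that this is unavoidable for the average, while Theorem 1 makes the cost logarithmic.

The bounds of [8] and [7] use other hypotheses, namely drift and minorization conditions, and positive curvature with Lipschitz integrands. Higher moments for stationary chains are treated in [11].

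**Methods.** Medians of independent runs are a standard way to raise the confidence level of Markov chain Monte Carlo [12]. Clipping at levels read off from part of the sample is familiar from trimmed means [9]. Here these devices are applied within one trajectory, to control the second moment from a non-stationary start. Lemma 2.1(b) is the usual estimate for walks on expanders, going back to [1], and Theorem 3(ii) uses Le Cam's two-point method.

The number $\cosh(\sigma\theta)/\cosh\theta$ is classical as the $\ell_r$-norm of the simple random walk on a regular tree with $\ell_2$-norm $1/\cosh\theta$. Its continuous-time counterpart, the factor $4(r-1)/r^2$ in the decay rate, comes from the Stroock–Varopoulos inequality. For diffusions it appears in work of Wang [17]; see the discussion in [2].

Lemma 2.2 is an $L_r$ analogue of the symmetrization and convexity argument used by Gouëzel, Mathéus and Maucourant [5] for the entropy of random walks. The step leading to (6) is modelled on Berger's power inequality for the numerical radius [13]. For a single application of a positive operator on $L_r$, the corresponding inequality is [10, Proposition 2.2].

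**Scope.** Unlike (2), the burn-in in Theorem 1(i) depends logarithmically on $n$. For precision $\varepsilon$ this adds $O(\gamma^{-1}\log\varepsilon^{-1})$ steps to a sample size of about $2/(\gamma\varepsilon^2)$. Theorem 1(ii) and Theorem 2 have no such term.

Theorem 3(ii) concerns estimators that see only function values, and it uses the translation invariance of $F_p$. If $S(f)$ is known to lie in a given interval, one can clip to that interval, and we claim no lower bound for all estimators in that setting. Theorem 3(i) holds already on the unit ball of $L_p$.
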